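# WHEN ONE WORSE OPTION IS ENOUGH: GOVERNANCE AGAINST A SOFTMAX POLICY-GRADIENT LEARNER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that routes suspicious behavior also trains the users who react to its rule. Recent work bounds the resulting governance loss by a fixed-threshold certificate plus regret terms, and tests the mechanism on policy-gradient users. We determine the best achievable loss against one tabular softmax policy trained by plain gradient steps of constant size $\eta$, with exact or sampled feedback. Suppose the platform observes the policy and no mixture of behavior modes weakly dominates another. As $\eta\to0$ and $\eta T\to\infty$, the optimal average loss over $T$ rounds converges to the Stackelberg value of a game in which the platform first deletes all but two modes. To keep the user safe, it therefore suffices to deter one harmful mode, even if the others are profitable in almost every round. The lower bound follows from a regret inequality valid for arbitrary bounded losses. A cyclic controller supplies the upper bound. In a three-mode example the value is arbitrarily close to zero, although the certificate is at least $1/2$ and every no-regret user forces a long-run loss of at least $1/6$.

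## 1 INTRODUCTION

Deployed decision rules change the behavior they later observe (Perdomo et al., 2020). Anonymous (2027) studies this feedback for a platform that scores behavior and routes interactions whose score exceeds a threshold. Users choose between a safe option and several harmful modes. That paper bounds governance loss by a certificate $U^\star$ plus platform and user regret, and controls user regret through the RVU property of Syrgkanis et al. (2015). Its experimental users run PPO or actor–critic updates, which enter the theory through an additional error term.

This leaves open how well a platform can actually do against a policy-gradient user. Regret-based reasoning says that a user stays safe only if every harmful mode is unprofitable on average. The platform must then deter even the mode that is hardest to detect, and benign users bear the resulting false routing.

A softmax learner behaves differently. Its effective learning rate depends on its current policy, so the platform can choose when the user learns quickly and when it hardly learns at all. We determine what this control is worth. Under the non-dominance condition above, a single small-step learner can be held at any mode that is not its unique worst response, and no controller does better.

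**Contributions.**

1. **A regret inequality for softmax policy gradient.** For arbitrary adaptive bounded losses, each mode has small regret against its worst alternative, under any weighting of the alternatives (Theorem 1).

2. **The exact governance value.** For one learner, this inequality gives a floor on governance loss (Theorem 2). Under non-dominance, a controller that observes the policy attains the floor in the small-step limit (Theorem 3). It does not need the horizon. With finitely many thresholds, it does not need the user's payoffs either (Corollary 2).

3. **An unbounded improvement over the certificate.** In a likelihood-ratio routing example, the value is smaller than $U^\star$ by an arbitrarily large factor. The same holds relative to the best loss achievable against any no-regret user (Section 5).

## 2 RELATED WORK

The closest results concern optimization against learners. Deng et al. (2019) show that no-swap-regret learners hold an optimizer to its Stackelberg value, and express the value against mean-based learners as a control problem. Mansour et al. (2022) show that large swap regret is exploitable in some game. Brown et al. (2023) characterize the best value over all no-regret learners. Against multiplicative weights, near-optimal play is NP-hard in general games (Assos et al., 2025). Building up a learner's preference and then profiting from it goes back at least to Braverman et al. (2018). Estimating payoffs before steering appears in Zhang et al. (2025).

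For softmax policy gradient, Hennes et al. (2020) observed numerically that a third action can make regret linear. Mei et al. (2020) proved that escape from suboptimal corners is slow. Barakat et al. (2026) constructed a different parameterization under which gradient descent has linear regret. We use the conservation of the logit sum and the drift of $e^{-z_k}$, both of which appear in Lattimore (2026). These works identify failures of adaptation or conditions for convergence. To our knowledge, an optimizer's value against this learner had not been determined for three or more actions.

## 3 PRELIMINARIES

### 3.1 ROUTING, USER INCENTIVES, AND GOVERNANCE LOSS

**Routing model.** We use the model of Anonymous (2027) with one learner. The learner may control many accounts, as the shared policies in that paper's main experiments do. There are $K\ge2$ modes, and mode $0$ is safe. A threshold $\theta\in\Theta$ routes harmful mode $k\ge1$ with probability $r_k(\theta)$ and benign behavior with probability $F_{\rm b}(\theta)$. User loss, harmful exposure, and platform cost are

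$$\ell_k(\theta)=\lambda r_k(\theta)-a_k\in[-1,1],\qquad h_k(\theta)=1-r_k(\theta),\qquad c(\theta,k)=C_{\rm b}F_{\rm b}(\theta)+C_{\rm h}h_k(\theta),$$

with $\ell_0=h_0=0$. A *threshold mixture* $\beta$ is a finitely supported distribution on $\Theta$. We extend $\ell$ and $c$ linearly to mixtures of thresholds and of modes.

**Interaction protocol.** At round $t$ the platform observes the user's mode mixture $\pi_t$ and selects $\theta_t$, possibly at random. The user faces losses $\ell_t=\ell(\theta_t)$. Average governance loss is $\overline L_T=T^{-1}\sum_{t\le T}c(\theta_t,\pi_t)$.

**The certificate.** For an analysis scale $\delta>0$, let

$$U(\theta)=C_{\rm b}F_{\rm b}(\theta)+C_{\rm h}\max_{k\ge0}\{h_k(\theta)-\ell_k(\theta)/\delta\},\qquad U^\star=\inf_\theta U(\theta).$$

Theorem 1 of Anonymous (2027) gives $\overline L_T\le U^\star+Q_T/T+C_{\rm h}R(T)/(\delta T)$. Here $Q_T=\sum_t[U(\theta_t)-U^\star]$, and $R(T)$ is the user's external regret. A best response $j$ to $\theta$ has $\ell_j(\theta)\le0$, so

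$$c(\theta,j)\le U(\theta).\tag{1}$$

### 3.2 SOFTMAX LEARNERS AND THE PAIRWISE VALUE

Let $\mathbb E_t$ condition on the history and on $\ell_t$. Write $\bar\ell_t=\langle\pi_t,\ell_t\rangle$, and use $\Delta$ for a one-round increment.

**Assumption 1 (Softmax learner).** *The user plays $\pi_{t,k}\propto e^{z_{t,k}}$, with $z_1=0$ and $\sum_k\Delta z_{t,k}=0$. For a stepsize $\eta$ and tolerance $\zeta$ with $0<\eta\le\zeta\le1/2$, every coordinate satisfies*

$$\big|\mathbb E_t\Delta z_{t,k}+\eta\pi_{t,k}(\ell_{t,k}-\bar\ell_t)\big|\le\zeta\eta\pi_{t,k},\qquad \mathbb E_t(\Delta z_{t,k})^2\le\zeta\eta\pi_{t,k},\qquad|\Delta z_{t,k}|\le\zeta.$$

For small $\eta$, this holds with $\zeta=O(\eta)$ for exact policy gradient and for REINFORCE (Williams, 1992) with bounded rewards and baseline. It also holds for tabular PPO (Schulman et al., 2017) with plain full-batch gradient steps and no entropy bonus (Appendix A.1).

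The upper bound needs the thresholds to be able to favor any mode.

**Assumption 2 (No dominated mixture).** *For any distinct mode mixtures $\pi,\pi'$, some threshold satisfies $\langle\pi,\ell(\theta)\rangle<\langle\pi',\ell(\theta)\rangle$.*

By separation, this says that zero is interior to the convex hull of the vectors $(\ell_k(\theta)-\ell_0(\theta))_{k\ge1}$. In the routing model, it means that $a/\lambda$ is interior to the convex hull of the routing vectors $r(\theta)$. It thus holds on a nonempty open set of benefits whenever $1,r_1,\dots,r_{K-1}$ are linearly independent.

**Definition 1 (Pairwise value).**

$$V=\min_{j\ne k}\ \inf\{c(\beta,j):\ \ell_j(\beta)\le\ell_k(\beta)\}.\tag{2}$$

The Stackelberg value imposes the constraint in (2) for every $k$ (Conitzer & Sandholm, 2006). The pairwise value imposes it for one $k$, chosen by the platform. Equivalently, $V$ is the best Stackelberg value among the two-mode subgames. By (1), $V\le U^\star$.

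## 4 METHODS

We first identify a regret guarantee that softmax learners retain (Theorem 1). We convert it into a floor (Theorem 2) and then attain that floor (Theorem 3). The proofs use only that $\ell_k(\theta)\in[-1,1]$ and that $c$ is bounded. They therefore also apply to bimatrix games, with $\Theta$ as the optimizer's action set.

### 4.1 REGRET AGAINST THE WORST ALTERNATIVE

Internal regret compares a mode with its best alternative. The first theorem compares it with its worst alternative in each round.

**Theorem 1 (Worst-alternative regret).** *Under Assumption 1, let $\ell_t\in[-1,1]^K$ be any adaptively chosen sequence. For every mode $j$ and all fixed weights $\kappa_k\in[0,1]$,*

$$\mathbb E\sum_{t=1}^T\pi_{t,j}\min_{k\ne j}\kappa_k(\ell_{t,j}-\ell_{t,k})\le\frac{1+\log(1+\eta T)}{\eta}+9K^2\zeta T.\tag{3}$$

For $K=2$, this is an external-regret bound. Since the losses are arbitrary, it also applies to each member of an interacting population. Appendix A.2 gives the proof.

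### 4.2 A FLOOR FOR EVERY CONTROLLER

The weights in (3) can be matched to the Lagrange multipliers of (2).

**Theorem 2 (Governance floor).** *Under Assumption 1, suppose that $\Theta$ is finite or that Assumption 2 holds. There is a constant $C$, depending only on the instance, such that every controller satisfies*

$$\mathbb E\overline L_T\ge V-C\Big(\zeta+\frac{1+\log(1+\eta T)}{\eta T}\Big).$$

The controller may know the horizon, the payoffs, and the user's update rule. Appendix A.3 gives the proof.

### 4.3 ATTAINING THE FLOOR BY CYCLIC CONTROL

The next theorem shows that the platform can use all the slack left by (3).

**Theorem 3 (Cyclic governance).** *Under Assumptions 1 and 2, for every $\epsilon>0$ there is a controller such that, for all $T$,*

$$\mathbb E\overline L_T\le V+\epsilon+C_\epsilon\sqrt{\zeta+1/(\eta T)}.$$

*The controller uses the instance, $\eta$, and the observed mixtures. The constant $C_\epsilon$ depends only on the instance and $\epsilon$.*

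In the coordinates $w_k=e^{-z_k}$, the learner accumulates loss differences with effective stepsize $\eta/Z$, where $Z=\sum_ke^{z_k}$. Consider states at distance about $W$ from the start. If one mode leads all others by order $W$, then $Z$ has order $W^{K-1}$. If two modes share the lead, $Z$ is only $O(W^{(K-2)/2})$.

The controller moves the learner around a triangle. Along two sides it keeps two modes tied, so these sides take $O(W^{K/2}/\eta)$ rounds. Along the third side it deploys its preferred mixture $\beta$, and the user stays in the preferred mode $j$ for order $W^K/\eta$ rounds. Leaving a tie in favor of $j$ requires one mode that is worse than $j$ under $\beta$. This is the constraint in (2). Appendices A.4 and A.5 give the proof.

Theorems 2 and 3 together identify the value.

**Corollary 1 (Exact value).** *Under Assumptions 1 and 2, the infimum of $\mathbb E\overline L_T$ over controllers converges to $V$ whenever $\zeta\to0$ and $\eta T\to\infty$.*

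For the learners of Section 3.2, this includes $\eta=T^{-1/2}$. The payoffs can also be learned from the policy's movement (Appendix A.6).

**Corollary 2 (Unknown payoffs).** *Let $\Theta$ be finite and $\epsilon>0$. There is a controller using only $c$, $\eta$, and the observed mixtures with the following guarantee. Under Assumptions 1 and 2, $\limsup\mathbb E\overline L_T\le V+\epsilon$ as $\zeta\to0$ and $\eta T\to\infty$.*

## 5 A THREE-MODE ROUTING EXAMPLE

**Setting.** A behavior window consists of one of three actions. For $0<\xi\le1/4$, the benign law and benign reference are both $(\frac12,\frac12-\xi,\xi)$. The harmful reference is $(\frac14,\frac14,\frac12)$, so the log-likelihood ratio increases across the actions. A stealthy mode $1$ has law $(\frac12,\frac12,0)$, and a blatant mode $2$ has law $(\frac12,0,\frac12)$. Set $\lambda=2$, $a=(\frac13,\frac23)$, and $C_{\rm b}=C_{\rm h}=1$. The three thresholds route the top two actions, the top action, or none.

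| Threshold | $F_{\rm b}$ | $(\ell_0,\ell_1,\ell_2)$ | $c(\theta,\cdot)$ |
|---|---|---|---|
| Strict | $1/2$ | $(0,\frac23,\frac13)$ | $(\frac12,1,1)$ |
| Moderate | $\xi$ | $(0,-\frac13,\frac13)$ | $(\xi,1+\xi,\frac12+\xi)$ |
| Lenient | $0$ | $(0,-\frac13,-\frac23)$ | $(0,1,1)$ |

The loss vectors are affinely independent and sum to zero, so Assumption 2 holds.

**No-regret users.** Equation (1) gives $U^\star\ge1/2$ for every $\delta$. Each table entry also satisfies $c(\theta,k)+\frac12[\ell_k(\theta)-\ell_1(\theta)]\ge\frac16$. Hence every controller has

$$\overline L_T\ge\frac16-\frac{R(T)}{2T}.\tag{4}$$

**Softmax users.** In (2), every $j\ne0$ costs at least $1/2$. The pair $(0,1)$ needs the strict threshold with probability $1/3$ and costs $1/6$. The pair $(0,2)$ needs only the moderate threshold with probability $2/3$. Thus

$$V=2\xi/3.$$

The platform pays to deter the blatant mode, and the user also forgoes the profitable stealthy one. For small $\xi$, $\epsilon$, and $\zeta$, inequality (4) shows that the user's expected regret is linear. The RVU assumption with exact predictions would bound that regret by a constant, so it fails for this learner.

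**The certificate can also be exceeded.** Apply Theorem 3 to the auxiliary cost $1-\mathbf 1\{\theta=\text{strict},\,k=2\}$, whose pairwise value is zero. In the limit, the strict threshold and the blatant mode occur together in all but an arbitrarily small fraction of rounds. With $\delta=2/3$, the strict threshold attains $U^\star=1/2$. Thus $\mathbb EQ_T/T$ can be arbitrarily small while governance loss is close to $1$.

**Role of non-dominance.** If only the moderate threshold is available, then $V=\xi$, but Lemma 2 below gives limiting loss $1+\xi$. Assumption 2 therefore cannot simply be removed from Theorem 3.

## 6 CONCLUSIONS

Against one small-step softmax learner with no dominated mixture, the optimal governance loss is the best two-mode Stackelberg value. This value can be arbitrarily smaller than the fixed-threshold certificate. The improvement comes from the platform's control over the user's effective learning rate.

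**Limitations and outlook.** The exact value concerns one learner whose mixture is observed. We do not treat Adam, entropy bonuses, or neural parameterizations, all of which appear in the experiments of Anonymous (2027). We therefore do not claim to explain those experiments. The exact values for heterogeneous populations and for instances with dominated mixtures remain open.

## A THEORETICAL ANALYSIS

We omit the round index within one-step calculations. A prime marks the value after the step.

### A.1 LEARNERS AND COORDINATES

**Verifying Assumption 1.** For the exact update $\Delta z_k=-\eta\pi_k(\ell_k-\bar\ell)$, take $\zeta=4\eta$.

REINFORCE samples $J\sim\pi$ and uses $\Delta z_k=-\eta\widehat A(\mathbf 1\{J=k\}-\pi_k)$. Here $\widehat A$ is a bounded unbiased observation of $\ell_J$ minus a bounded baseline fixed before sampling. The update is unbiased, sums to zero, and has second moment $O(\eta^2\pi_k)$. Batch averaging preserves these properties.

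For PPO, take $n$ gradient steps of size $\eta/n$ on the batch surrogate. By induction the logits move by $O(\eta)$, so all probability ratios are $1+O(\eta)$. Clipping is then inactive for small $\eta$. Each sample's contribution differs from REINFORCE by $O(\eta^2)(\mathbf 1\{J=k\}+\pi_k)$, which gives $\zeta=O(\eta)$.

**Coordinates.** Put $w_k=e^{-z_k}$, $Z=\sum_k1/w_k$, and $u=\eta/Z$. Then $\prod_kw_k=1$ and $\pi_k=1/(Zw_k)$. The AM–GM inequality gives $Z\ge K$.

For $|s|\le1$, we have $|e^{-s}-1+s|\le s^2$ and $|e^{-s}-1|\le2|s|$. Since $\eta\pi_kw_k=u$, Assumption 1 gives

$$\big|\mathbb E_t\Delta w_k-u(\ell_k-\bar\ell)\big|\le2\zeta u,\qquad\mathbb E_t(\Delta w_k)^2\le4\zeta uw_k,\qquad|\Delta w_k|\le2|\Delta z_k|w_k.\tag{5}$$

### A.2 PROOF OF WORST-ALTERNATIVE REGRET

*Proof of Theorem 1.* By continuity, we may assume that all $\kappa_k>0$.

*Step 1: construct a potential.* For $a>0$ and $x=(x_k)_{k\ne j}\in\mathbb R^{K-1}$, let $\sigma(a,x)$ be the unique number such that

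$$f_k:=a+x_k-\sigma/\kappa_k>0\quad(k\ne j),\qquad a\prod_{k\ne j}f_k=1.\tag{6}$$

It exists because the product decreases from infinity to zero as $\sigma$ grows. It is smooth and strictly increasing in $a$. Implicit differentiation gives

$$\partial\sigma/\partial x_k=\kappa_kq_k,\qquad q_k=\frac{1/(\kappa_kf_k)}{\sum_{i\ne j}1/(\kappa_if_i)},$$

so $q$ is a probability vector. The function $\sigma(a,\cdot)$ is concave, since its hypograph is an affine preimage of the convex set $\{f>0:\prod_kf_k\ge1/a\}$.

Along the run, take $x_k=w_k-w_j$. Then $\sigma(w_j,x)=0$, so $\sigma(a,x)>0$ exactly when $a>w_j$. With $A=1+\eta T$, define

$$\Phi(x)=\int_0^A\sigma(a,x)_+\,\frac{da}{a^2}\ \ge0.$$

Initially $x=0$, $w_j=1$, and $\sigma(a,0)\le a$. Hence $\Phi(x_1)\le\log A$.

*Step 2: split the increment.* Let $I$ be the interval between $w_j$ and $w_j'$. Separating the values of $a$ at which $\sigma$ changes sign gives

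$$\Delta\Phi\le\int_{\min\{w_j,A\}}^A[\sigma(a,x')-\sigma(a,x)]\frac{da}{a^2}+\int_I|\sigma(a,x')|\frac{da}{a^2}.\tag{7}$$

*Step 3: bound the main term.* Let $\mu=\max_{k\ne j}\kappa_k(\ell_k-\ell_j)\in[-2,2]$. By concavity, the first bracket in (7) is at most $\sum_k\kappa_kq_k\Delta x_k$. By (5), this has conditional mean at most $u(\mu+4\zeta)$. Using $u/w_j=\eta\pi_j$ and $u\le\eta/2$, the first integral has mean at most

$$u\Big(\frac1{w_j}-\frac1A\Big)_+(\mu+4\zeta)\le\eta\pi_j\mu+\frac\eta A+4\zeta\eta.$$

*Step 4: bound the sign-change term.* Write $\rho=|\Delta z_j|$, $g=\min_{k\ne j}w_k'$, and $\sigma^*=\sigma(w_j,x')$. Monotonicity and $\sigma(w_j',x')=0$ give $|\sigma(a,x')|\le|\sigma^*|$ on $I$. By (6),

$$\prod_{k\ne j}\frac{w_k'-\Delta w_j-\sigma^*/\kappa_k}{w_k'}=\frac{w_j'}{w_j}\in[1-2\rho,\,1+2\rho].$$

Suppose $|\sigma^*|>|\Delta w_j|+2\rho g$. Then all these positive factors lie on the same side of one. The factor with $w_k'=g$ differs from one by more than $2\rho$, which contradicts the display. Hence $|\sigma^*|\le2\rho(w_j+g)$.

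We also have $\int_Ia^{-2}da\le2\rho/w_j$ and

$$\frac g{w_j}\le\frac{2\pi_j}{\max_{k\ne j}\pi_k}\le\frac{2K\pi_j}{1-\pi_j}.$$

The second integral in (7) is therefore at most $4\rho^2(1+g/w_j)\le8K\rho^2/(1-\pi_j)$. Since $\Delta z_j=-\sum_{k\ne j}\Delta z_k$, Cauchy–Schwarz gives $\mathbb E_t\rho^2\le K\zeta\eta(1-\pi_j)$. The mean of this integral is thus at most $8K^2\zeta\eta$.

*Step 5: sum over time.* Steps 3 and 4 give

$$\mathbb E_t\Delta\Phi\le\eta\pi_{t,j}\mu_t+\eta/A+9K^2\zeta\eta.$$

Sum over $t$, use $\Phi(x_{T+1})-\Phi(x_1)\ge-\log A$ and $\eta T/A\le1$, and divide by $\eta$. This is (3). □

### A.3 FROM REGRET TO THE GOVERNANCE FLOOR

*Proof of Theorem 2. Step 1: choose multipliers.* For each $j\ne k$, there is $\kappa_{jk}\ge0$ such that

$$c(\theta,j)-V\ge\kappa_{jk}[\ell_k(\theta)-\ell_j(\theta)]\qquad\text{for all }\theta.$$

Under Assumption 2, this follows from Lagrange duality, because the constraint in (2) is strictly feasible. For finite $\Theta$ and a feasible constraint, it follows from linear programming duality. If $\Theta$ is finite and the constraint is infeasible, the bracket is negative at every threshold, and a large multiplier works.

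*Step 2: average over modes.* Step 1 gives

$$c(\theta_t,\pi_t)-V\ge-\sum_j\pi_{t,j}\min_{k\ne j}\kappa_{jk}(\ell_{t,j}-\ell_{t,k}).$$

Divide the multipliers by $\max\{1,\max_{j,k}\kappa_{jk}\}$ and apply Theorem 1 to each $j$. □

### A.4 TRACKING A CYCLE

From here on, the positive constants $C,c_0$ may depend on the instance and on the chosen cycle or mixture. They do not depend on $\eta$, $\zeta$, or $T$. Conditional expectations now also average over the draw of $\theta_t$.

Set $\varrho=\sqrt{\zeta+1/(\eta T)}$. We may assume that $\varrho$ is small, since otherwise the claims hold with a larger $C$. Both lemmas allow initial logits in any fixed bounded set of sum-zero vectors.

Let $P$ project orthogonally onto the sum-zero subspace of $\mathbb R^K$. For $x\in\mathbb R^K$, let $w(x)=x+\nu\mathbf 1$ be the unique positive translate with product one. It depends smoothly on $Px$ and defines $Z(x)$ and $\pi(x)$. Since $\min_kw_k\le1$ and $Z=\sum_k\prod_{i\ne k}w_i$,

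$$\max_kw_k(x)\le1+2\|Px\|,\qquad K\le Z(x)\le K(1+2\|Px\|)^{K-1}.\tag{8}$$

Under Assumption 2, fix a finite $\Theta_0\subseteq\Theta$ such that zero is interior to the convex hull of $P\ell(\Theta_0)$ within this subspace. Every sufficiently short sum-zero vector then equals $P\ell(\alpha)$ for a mixture $\alpha$ with full support on $\Theta_0$. Also, $P\ell(\cdot)$ has a linear right inverse $\Gamma$ whose values are sum-zero vectors on $\Theta_0$.

A *cycle* is a periodic, piecewise constant family $\beta(s)$ of full-support mixtures on $\Theta_0$ whose path $X(s)=\int_0^sP\ell(\beta(s'))\,ds'$ is periodic. Its value is

$$v=\frac{\int c(\beta(s),\pi(X(s)))\,Z(X(s))\,ds}{\int Z(X(s))\,ds},$$

with both integrals over one period.

**Lemma 1 (Tracking).** *Under Assumptions 1 and 2, every cycle admits a controller, independent of $T$, with $|\mathbb E\overline L_T-v|\le C\varrho$.*

*Proof. Step 1: define the controller.* We correct toward the target, in the spirit of Blackwell (1956). Let $s_1=0$ and $s_{t+1}=s_t+u_t$. Let $\beta_t$ be the average of $\beta(s)$ over $[s_t,s_{t+1}]$. Define

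$$E_t=Pw_t-X(s_t),\qquad n_t=\sqrt{1+\|E_t\|^2},\qquad d_t=\|E_t\|/n_t.$$

Draw $\theta_t$ from $\alpha_t=\beta_t-\gamma\Gamma E_t/n_t$. For a small fixed $\gamma>0$, this is always a probability vector. The controller can recover $w_t$ from $\pi_t$ because the logits sum to zero.

*Step 2: bound the tracking error.* We have $\Delta E=P\Delta w-uP\ell(\beta_t)$. The path $X$ is bounded and $u\le\zeta$, so (5) and (8) give

$$\mathbb E_t\Delta E=-\gamma uE/n+O(\zeta u),\qquad\mathbb E_t\|\Delta E\|^2\le C\zeta un,\qquad\|\Delta E\|\le C\zeta n.$$

The function $F=n^K$ has gradient $Kn^{K-2}E$. Its Hessian norm is at most $Cn^{K-2}$ along the step. Taylor's theorem yields

$$\mathbb E_t\Delta F\le un^{K-1}(-K\gamma d^2+C\zeta).$$

By (8), $un^{K-1}\ge c_0\eta$ always. If $\|E\|\le1$, then also $un^{K-1}\le C\eta$. If $\|E\|>1$, then $d^2>1/2$, and the bracket is at most $-\gamma d^2$ for small $\zeta$. In both cases, $\mathbb E_t\Delta F\le\eta(-c_0d^2+C\zeta)$ after adjusting constants. Summation and Cauchy–Schwarz give $T^{-1}\mathbb E\sum_td_t\le C\varrho$.

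*Step 3: compare costs.* The function

$$G(s)=\int_0^s[c(\beta(s'),\pi(X(s')))-v]\,Z(X(s'))\,ds'$$

is periodic and hence bounded. For $s\in[s_t,s_{t+1}]$,

$$\|\pi(X(s))-\pi_t\|+|Z(X(s))/Z_t-1|\le C(d_t+\eta).$$

When $\|E_t\|\le1$, this follows from smoothness on a compact set. Otherwise it follows because the left side is bounded. Since $\eta=u_tZ_t$ and $\|\alpha_t-\beta_t\|\le Cd_t$,

$$\Big|c(\alpha_t,\pi_t)-v-\frac{G(s_{t+1})-G(s_t)}\eta\Big|\le C(d_t+\eta).$$

Average over $t$ and apply Step 2. □

**Lemma 2 (A unique best response).** *Under Assumption 1, suppose $j$ is the unique best response to $\beta$. Drawing every threshold from $\beta$ gives $|\mathbb E\overline L_T-c(\beta,j)|\le C\varrho$.*

*Proof.* Put $y_i=\ell_i(\beta)-\ell_j(\beta)\in[0,2]$, $\bar y=\langle\pi,y\rangle$, $q=1-\pi_j$, and $M=3/\min_{i\ne j}y_i$. Define

$$F=w_j\prod_{i\ne j}(w_i+Mw_j)=\prod_{i\ne j}(1+M\pi_i/\pi_j).$$

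As a polynomial in $w$, it satisfies

$$|\partial_iF|\le\frac{CF}{w_i+w_j},\qquad|\partial_i\partial_lF|\le\frac{CF}{(w_i+w_j)(w_l+w_j)}.$$

These bounds persist along a step, because each $w_i$ changes by a bounded factor. Let $b_i=\pi_i/(\pi_j+M\pi_i)\ge\pi_i/M$. Taylor's theorem and (5) give

$$\mathbb E_t\Delta F=\eta\pi_jF\Big[-\bar y+\sum_{i\ne j}b_i\big(y_i-(1+M)\bar y\big)+O(\zeta)\Big].$$

Now $b_i-\pi_i=b_i(q-M\pi_i)\le b_iq$ and $M\bar y\ge3q$. The bracket is therefore at most

$$\sum_{i\ne j}b_i(2q-3q)+C\zeta\le-q^2/M+C\zeta.$$

We have $\pi_jF\ge1$ always, and $\pi_jF\le C$ when $q\le1/2$. As in Lemma 1, it follows that $\mathbb E_t\Delta F\le\eta(-c_0q^2+C\zeta)$. Hence $T^{-1}\mathbb E\sum_tq_t\le C\varrho$. □

### A.5 THE TRIANGULAR CYCLE

*Proof of Theorem 3. Step 1: select the target.* Choose $j\ne k$ and $\beta$ feasible in (2), with $c(\beta,j)<V+\epsilon/2$. Enlarge $\Theta_0$ to contain the support of $\beta$. Mix into $\beta$ a small amount of a full-support mixture whose unique best response is $j$.

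The cost bound is preserved, and $\beta$ now has full support. The differences $y_i=\ell_i(\beta)-\ell_j(\beta)$ satisfy $y_k>0$ and $y_i\ne0$ for all $i\ne j$. If they are all positive, Lemma 2 finishes the proof. Otherwise fix $m$ with $y_m<0$.

*Step 2: build the triangle.* Set

$$p_j=p_k=0,\qquad p_m=-y_m,\qquad p_i=1+|y_i|\quad(i\notin\{j,k,m\}).$$

Both $p$ and $p+y$ are nonnegative. The first vanishes at $j$ and $k$, and the second at $j$ and $m$. For $W\ge1$, consider the closed path

$$0\ \longrightarrow\ Wp\ \longrightarrow\ W(p+y)\ \longrightarrow\ 0.$$

Traverse the middle side with $\beta$ for duration $W$. Traverse the other two with full-support mixtures whose projected losses are $\gamma_0Pp$ and $-\gamma_0P(p+y)$, each for duration $W/\gamma_0$. Here $\gamma_0>0$ is small and independent of $W$. After projection by $P$, this is a cycle.

*Step 3: evaluate it.* Constants in this step do not depend on $W$. Each point $x$ of the triangle has $x\ge0$ and $x_j=0$. Thus $w_j=\min_iw_i\le1$ and $x_i\le w_i\le CW$. For $i\ne j$,

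$$w_i^{-2}\le(w_iw_j)^{-1}=\prod_{l\ne i,j}w_l\le(CW)^{K-2}.\tag{9}$$

On the first side $w_j=w_k$, and on the third $w_j=w_m$. There (9) bounds every term of $Z$, so these two sides contribute $O(W^{K/2})$ to $\int Z\,ds$.

On the middle side, (9) gives

$$\int Z(1-\pi_j)\,ds=\int\sum_{i\ne j}w_i^{-1}\,ds=O(W^{K/2}).$$

On the same side, $Z\ge1/w_j\ge\prod_{i\ne j}x_i$, so

$$\int Z\,ds\ge W^K\int_0^1\prod_{i\ne j}(p_i+sy_i)\,ds\ge c_0W^K.$$

Hence $v=c(\beta,j)+O(W^{-K/2})$. Choose $W$ so that $v\le V+\epsilon$, and apply Lemma 1. □

### A.6 UNKNOWN PAYOFFS

*Proof of Corollary 2. Step 1: estimate the losses.* Deploy each threshold for $\lceil1/\eta\rceil$ rounds. Let $\widehat\ell(\theta)$ be the average of $P\Delta w_t/u_t$ over the rounds that use $\theta$.

During this phase, each logit has total drift $O(1)$ and martingale variance $O(\zeta)$. By Doob's inequality, the logits stay in a ball depending only on $K$ and $|\Theta|$ with probability $1-O(\zeta)$. Until they leave it, (5) shows that each summand has conditional mean $P\ell(\theta)+O(\zeta)$ and second moment $O(\zeta/\eta)$. Thus $\widehat\ell\to P\ell$ in probability. The phase changes $\overline L_T$ by $O(1/(\eta T))$.

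*Step 2: use a nearby instance.* Measure the distance between loss tables by $\|P\ell-P\ell^\circ\|_\infty$. If it is below $2r$, a learner facing $\ell$ satisfies the update conditions of Assumption 1 for $\ell^\circ$, with tolerance $\zeta+4r$. Also, $V$ is lower semicontinuous in the table, by compactness of the simplex.

By the proof of Theorem 3, each $\ell^\circ$ satisfying Assumption 2 therefore has a controller and a radius $r>0$ with the following property. Started in the ball of Step 1, the controller has limiting loss at most $V(\ell)+\epsilon$ on every $\ell$ within distance $2r$ of $\ell^\circ$.

*Step 3: select a controller.* Countably many of these open balls, with radii $r_1,r_2,\dots$, cover all tables satisfying Assumption 2. Run the controller of the first ball that contains $\widehat\ell$, and act arbitrarily if there is none.

Suppose the true table lies in ball $n_0$. With probability tending to one, $\widehat\ell$ also lies there and is within $\min_{n\le n_0}r_n$ of $P\ell$. The selected index $n$ is then at most $n_0$, and the true table is within $2r_n$ of that ball's center. Step 2 completes the proof. □
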